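# How Many Selection Rules Reveal a Chaotic Probability Model? The Univariate Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chaotic probability models of Fierens and Fine, a set $\mathbf M$ of measures on a finite alphabet is observed through relative frequencies along causally selected subsequences, of length at least $m$, of a sequence of length $n$. They showed that a source can look homogeneous to a given family of selection rules while a second family, chosen afterwards, makes $\mathbf M$ visible. We ask for **one second family that serves against every first family of $K$ rules**.

Suppose that $\mathbf M$ has at least two elements, the tolerances are fixed and small, and $m$ and $n/m$ are large. Let $\theta$ be the homogeneity tolerance. For $K\le e^{\theta^2m/16}$, the least size of the second family has a **transition at $K$ of order $\ln(n/m)/\ln\ln(1/\theta)$**. Below it the size is linear in $K$. Above it the size is exponential in $m$, with an exponent that tends to the **Shannon capacity** of $\mathbf M$ as the tolerances shrink. We also find the exact exponential growth rate of $K$ at which hiding becomes impossible.

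Finally, every estimator that leaves a neighborhood of the convex hull of the model with probability at most $e^{-s}$, whatever the source, can be matched using $O(\ln(2n/s))$ selection rules. The price is a small loss of accuracy and a constant factor in $s$. The logarithm is necessary.

**Keywords:** imprecise probability, sets of measures, selection rules, channel capacity, subset sums

## 1 Introduction

### 1.1 Orientation

We work with the frequentist reading of a set $\mathbf M$ of probability measures proposed by Fierens and Fine [7]. A source draws each outcome from a member of $\mathbf M$ chosen in view of the past. An analyst computes relative frequencies along subsequences. The model is **visible** if these frequencies come close to every member of $\mathbf M$. The source is **temporally homogeneous** if they all come close to one another.

Theorem 4 of [7] says that both can happen to the same source. For a family $\Psi_0$ of rules there are a source that is homogeneous under $\Psi_0$ and a family $\Psi_1$ under which $\mathbf M$ is visible. With homogeneity tolerance $\theta$, its error bound is informative only if
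$$\ln\|\Psi_0\|<\theta^2m^2/(72n).$$
Moreover, $\Psi_1$ is chosen after $\Psi_0$.

We improve the theorem on both counts when $m$ and $n/m$ are large. We determine how large $\Psi_0$ may be. We also **choose $\Psi_1$ before $\Psi_0$** and determine the cost of doing so. The same methods strengthen the estimation result, Theorem 3 of [7].

### 1.2 Previous Work

Rêgo and Fine [16] gave a universal method for finding families that make $\mathbf M$ visible. Fierens [6] treated real-valued outcomes, and [8] is a later account of the theory. Other frequentist treatments of sets of measures include [4] and [9]. Theorem 5 of [7] constructs a family $\Psi_1$ that serves against rules of bounded memory. We know of no earlier bounds on a single $\Psi_1$ that serves against all families of a given size.

Kolmogorov [13] asked how many selection rules a finite binary table can withstand, and Muchnik and Semenov [14] answered him. Our Theorem 2(c) is a counterpart for causal rules and sources confined to $\mathbf M$, and it uses the familiar methods of types and random covering. The main novelty lies in Theorems 2(a), 2(b) and 1.

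Several tools are borrowed.

- Turning an unlikely event into a betting strategy goes back to Ville; see [17].
- Turning bets into selection rules appears in algorithmic randomness [1], [2], [14].
- Goemans showed that the subset sums of $k$ reals occupy $O(k\ln k)$ scales, and Goldmann showed that this is tight by a Fourier construction of Håstad [12]; see [15] and [10]. Lemma 6(a) is Goemans's bound. Lemma 6(b) adapts that construction to approximate every number in a range.
- The quadratic potential in Lemma 5 follows Blackwell [3].
- Appendix D uses the soft covering argument of Wyner [18] and Han and Verdú [11].

### 1.3 Overview

Section 2 describes the sources. Section 3.2 contains the estimation result, Theorem 1, and Section 3.4 contains the main result, Theorem 2. Section 3.5 constructs the source that proves Theorem 2(a). All other proofs are in the appendices.

## 2 From the Model to Data

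### 2.1 Sources

Let $\mathbf X$ be an alphabet of size $\xi$, with $2\le\xi<\infty$. Let $\mathbf P$ be the set of probability measures on $\mathbf X$, with metric
$$d(\mu,\nu)=\max_{z\in\mathbf X}|\mu(z)-\nu(z)|.$$
For $\mathbf A\subseteq\mathbf P$, write $ch(\mathbf A)$ for the convex hull and $[\mathbf A]^\eta=\{\mu\in\mathbf P:d(\mu,\mathbf A)\le\eta\}$. We put $\nu(g)=\sum_z\nu(z)g(z)$. The relative entropy $D(\nu\|\mu)$ is measured in nats. It is convex and jointly lower semicontinuous.

A **measure selection function** $F:\mathbf X^*\to\mathbf A$ defines the **source**
$$P(x^n)=\prod_{t=1}^nF(x^{t-1})(x_t).$$
The set of these sources is $\mathbf A^*$. We often write $x$ for $x^n$.

### 2.2 Simulation

The following standard fact lets us build sources from the convex hull of a model.

**Lemma 1** *Every source in $ch(\mathbf M)^*$ is a finite mixture of sources in $\mathbf M^*$.*

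Given a nonempty model $\mathbf M$ and $\varepsilon\in(0,1)$, we fix distinct **centers** $\nu_1,\dots,\nu_N\in\mathbf M$ such that every member of $\mathbf M$ is within $\varepsilon/2$ of a center.

## 3 From Data to the Model

### 3.1 Subsequence Analysis

**Definition 1 (Selection Rule)** *A* **rule** *is a function $\psi:\mathbf X^*\to\{0,1\}$. It selects time $t$ if $\psi(x^{t-1})=1$.*

Only histories shorter than $n$ matter, so each rule is a finite table and is computable.

Let $\lambda_\psi$ be the number of selected times. Let $\bar\mu_\psi$ be the empirical measure of the selected outcomes, and $\bar\nu_\psi$ the average of $F(x^{t-1})$ over the selected times. A family $\Psi$, of cardinality $\|\Psi\|$, observes the set
$$S_{\Psi,m}(x)=\{\bar\mu_\psi:\psi\in\Psi,\ \lambda_\psi\ge m\}.$$

The next bounds are standard. The first already removes $n$ from Theorem 1 of [7].

**Lemma 2** *Let $\psi$ be a rule and $m>0$.*

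**(a)** *For every source and $\eta>0$,*
$$P\big(\lambda_\psi\ge m,\ d(\bar\mu_\psi,\bar\nu_\psi)\ge\eta\big)\le2\xi e^{-2\eta^2m}.$$

**(b)** *Let $\mathbf C\subseteq\mathbf P$ be compact and convex. Suppose that $D(q\|\mu)\ge r>0$ for all $q\in\mathbf G$ and $\mu\in\mathbf C$. Then, for $P\in\mathbf C^*$,*
$$P(\lambda_\psi\ge m,\ \bar\mu_\psi\in\mathbf G)\le\sum_{l\ge m}(l+1)^\xi e^{-lr}.$$

### 3.2 Visibility and Estimation

**Definition 2 (Visibility [7])** *A source $P$ makes $\mathbf M$* **visible** *$(\Psi,\varepsilon,\delta,m,n)$ if $P(\mathbf M\subseteq[S_{\Psi,m}]^\varepsilon)\ge1-\delta$.*

We compare subsequence analysis with arbitrary methods of estimation.

**Definition 3 (Soundness)** *A map $\tilde{\mathbf M}$ from $\mathbf X^n$ to subsets of $\mathbf P$ is* **$(\rho,s)$-sound** *if $P(\tilde{\mathbf M}\not\subseteq[\mathbf C]^\rho)\le e^{-s}$ for every convex $\mathbf C\subseteq\mathbf P$ and every $P\in\mathbf C^*$.*

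**Theorem 1** **(a)** *For $\eta\in(0,1)$ there is $a=a(\xi,\eta)\ge1$ with the following property. If $0<s\le n$ and $\tilde{\mathbf M}$ is $(\rho,s)$-sound, there is a family $\Phi$ with $\|\Phi\|\le a\ln(2n/s)$ such that*
$$(\forall x\in\mathbf X^n)\qquad\tilde{\mathbf M}(x)\subseteq\hat{\mathbf M}(x):=[ch(S_{\Phi,s/a}(x))]^{\rho+3\eta}.$$
*Consequently, for every model $\mathbf M$ and every $P\in\mathbf M^*$ with $P(\tilde{\mathbf M}\supseteq\mathbf M)\ge1-\delta$,*
$$P\left([ch(\mathbf M)]^{\rho+4\eta}\supseteq\hat{\mathbf M}\supseteq\mathbf M\right)\ge1-\delta-2\xi\|\Phi\|e^{-2\eta^2s/a}.$$

**(b)** *Let $s>0$, $m=\lceil32(s+\ln4\xi)\rceil$ and $n\ge8m$. There is a $(1/8,s)$-sound $\tilde{\mathbf M}$ such that any $\Phi$ satisfying $\tilde{\mathbf M}(x)\subseteq[ch(S_{\Phi,1}(x))]^{1/2}$ for all $x$ has*
$$\|\Phi\|\ge\tfrac18\lfloor\log_8(n/m)\rfloor.$$

The estimator in Theorem 3 of [7] is $[S_{\Psi,m}]^\theta$, apart from our use of closed balls. By Lemma 2(a), it is $(\theta+\varepsilon,\varepsilon^2m)$-sound whenever $2\xi\|\Psi\|\le e^{\varepsilon^2m}$. At fixed tolerances, **an exponentially large family can therefore be replaced by $O(\ln(2n/m))$ rules**. If $m$ is proportional to $n$, a bounded number suffices. The new rules need not be cheap to evaluate.

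### 3.3 Temporal Homogeneity

From now on $m$ is a positive integer.

**Definition 4 (Temporal Homogeneity [7])** *A source $P$ is* **temporally homogeneous** *$(\Psi,\theta,\delta,m,n)$ if $P(\operatorname{diam}S_{\Psi,m}\le\theta)\ge1-\delta$.*

For $0<\theta\le1/16$, put
$$K_*=\frac{\ln(n/m)}{\ln\ln(1/\theta)}.$$
Let $\hat\mu$ be the empirical measure of the whole sequence, and let $e_t(z)=I_{\{z\}}(x_t)-\hat\mu(z)$.

Homogeneity under $O(K_*)$ suitable rules controls any given causally weighted average. This is fewer rules than the roughly $\ln(n/m)$ scales that the weights can occupy.

**Lemma 3** *For $c\in(0,1)$ there are $B_0$ and $\theta_2>0$, depending only on $c$, with the following property. Let $\theta\le\theta_2$, $n\ge m/\theta$ and $f:\mathbf X^*\to[0,1]$, and write $f_t=f(x^{t-1})$. There is a family $\Psi_f$ of at most $B_0K_*$ rules such that $\operatorname{diam}S_{\Psi_f,m}(x)\le\theta$ implies*
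$$(\forall z\in\mathbf X)\qquad\Big|\sum_tf_te_t(z)\Big|<c\Big(m+\sum_tf_t\Big).$$

### 3.4 Consistency between Visibility and Temporal Homogeneity

Define the **error** of a source, for families $\Psi_0$ and $\Psi_1$, as
$$P(\operatorname{diam}S_{\Psi_0,m}>\theta)+P(\mathbf M\not\subseteq[S_{\Psi_1,m}]^\varepsilon).$$
It is linear in $P$. By Lemma 1, a bound on the error achieved in $ch(\mathbf M)^*$ is also achieved in $\mathbf M^*$.

We begin with the original order of choices.

**Lemma 4** *Let $\pi$ be a finitely supported distribution on $\mathbf M$, with barycenter $\mu$, that gives each center mass at least $\alpha>0$. Let $n\ge4m/\alpha$. For every $\Psi_0$ there are $P\in\mathbf M^*$ and a family $\Psi_1$ of at most $N$ rules, each selecting a fixed set of times, with error at most*
$$\mu^{\otimes n}(\operatorname{diam}S_{\Psi_0,m}>\theta)+(2\xi+1)Ne^{-\varepsilon^2m/2}.$$

By Lemma 2(a), the first term is at most $2\xi\|\Psi_0\|e^{-\theta^2m/2}$. At the tolerances $3\varepsilon$ and $6\varepsilon$ of Theorem 4 of [7], the exponent $\varepsilon^2m^2/(2n)$ thus becomes $9\varepsilon^2m/2$.

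We now reverse the order.

**Definition 5 (Robust Family)** *Fix $\mathbf M,\varepsilon,\theta,\delta,m,n$. A family $\Psi_1$ is* **$K$-robust** *if, for every $\Psi_0$ with $\|\Psi_0\|\le K$, some $P\in\mathbf M^*$ makes $\mathbf M$ visible $(\Psi_1,\varepsilon,\delta,m,n)$ and is temporally homogeneous $(\Psi_0,\theta,\delta,m,n)$. The least size of a $K$-robust family is $U(K)$, with $U(K)=\infty$ if there is none.*

Two quantities describe the answer:
$$\operatorname{Cap}(\mathbf M)=\inf_{\mu\in\mathbf P}\sup_{\nu\in\mathbf M}D(\nu\|\mu),\qquad
\theta_{\mathbf M}(r)=\inf_{\mu\in\overline{ch(\mathbf M)}}\operatorname{diam}\{q\in\mathbf P:D(q\|\mu)\le r\}.$$
The first is the Shannon capacity of the channel whose rows are the members of $\mathbf M$.

In the next theorem, **eventually** means whenever both $m$ and $n/m$ exceed a bound depending only on $\mathbf M,\delta,\varepsilon,\theta$ and, where they occur, $\gamma$ or $r$.

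**Theorem 2** *Let $\mathbf M\subseteq\mathbf P$ have at least two elements, let $0<\delta<1/2$, and let $\varepsilon,\theta\in(0,1)$.*

**(a)** *There are $A$ and $\theta_0>0$, depending only on $\mathbf M$ and $\varepsilon$, such that for $\theta\le\theta_0$, eventually,*
$$U(K)\le A\Big(K\ln\ln\frac1\theta+\ln\frac1\theta\Big)\qquad\text{for all }K\le\min\{K_*/A,\ e^{\theta^2m/16}\}.$$

**(b)** *For $\gamma>0$ there are $B$ and $\theta_1>0$, depending only on $\mathbf M$ and $\gamma$, such that for $\varepsilon,\theta\le\theta_1$, eventually,*
$$\Big|\frac{\ln U(K)}m-\operatorname{Cap}(\mathbf M)\Big|\le\gamma\qquad\text{for all }K\text{ with }BK_*\le K\le e^{\theta^2m/16}.$$

**(c)** *Let $r>0$ and $K=\lfloor e^{rm}\rfloor$. If $\theta>\theta_{\mathbf M}(r)$, then eventually $U(K)<\infty$. If $\theta<\theta_{\mathbf M}(r)$, then eventually $U(K)=\infty$. In the latter case there is a family of at most $K$ rules under which no source in $\mathbf M^*$ is temporally homogeneous.*

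The constants $A$ and $B$ do not depend on $\theta$, $m$ or $n$, so the transition is located up to constant factors in all three. Linear growth in (a) is necessary: if $\operatorname{diam}\mathbf M>2\varepsilon+\theta$, taking $\Psi_0=\Psi_1$ shows that $U(K)>K$.

None of the constructions relies on chance patterns among many rules. The family in (a) consists of disjoint fixed sets of times, and with high probability $\bar\mu_\psi$ is close to $\bar\nu_\psi$ for all of them. In (b) and (c), once $\Psi_0$ is given, $N$ rules of the robust family already make $\mathbf M$ visible.

### 3.5 Simulation Example: Proof of Theorem 2(a)

The source repeatedly plays a **balancing game** with parameters $k,J,L$ and $\sigma\in(0,1)$. There are $L$ rounds. Each round consists of $2^j$ moves of **type** $j$ for each $j=0,\dots,J-1$, in a fixed order. At each move an opponent does one of two things:

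1. It **blocks** the move, and then $\omega=0$ and $v=0$.
2. It reveals $v\in\{0,1\}^k$, and the player chooses $\omega\in\{1,\sigma,-\sigma\}$.

**Lemma 5** *For $\alpha,\sigma\in(0,1)$ there is $A_0\ge1$ such that, if $k\ge2$ and $J\ge A_0k\ln k$, the player has a deterministic strategy with these guarantees.*

**(i)** *At the end, $\|\sum\omega v\|_2\le2^J\sqrt{3kL}$.*

**(ii)** *If at most $kL$ moves are blocked, then for some type, $\omega=1$ on at least a fraction $1-\alpha$ of the moves of that type.*

**The family $\Psi_1$.** Take $\alpha=\varepsilon/4$ and $\sigma=1/(2N)$, and put
$$J=\lceil\log_2(1/\theta)\rceil,\quad k=\Big\lfloor\frac J{A_0\ln J}\Big\rfloor,\quad Q=2^{2J+4},\quad T=N+\lfloor2K/k\rfloor.$$
For small $\theta$, the hypotheses of Lemma 5 hold.

Lay out $T$ consecutive **stages**. Stage $h$ is a game of $L_h=mQ^{T-h}$ rounds, with one time instant per move. The stages after stage $h$ have total length at most
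$$2^{J+1}L_h/Q\le\theta L_h/8.\tag{1}$$
Let $\Psi_1$ contain, for each stage and type, the rule selecting the moves of that type in that stage. For a suitable $A=A(\mathbf M,\varepsilon)$,
$$\|\Psi_1\|=TJ\le NJ+4A_0K\ln J\le\frac A{10}\Big(K\ln\ln\frac1\theta+\ln\frac1\theta\Big).$$
All the stages together have length at most $mQ^T\le me^{5TJ}$. Since $K\le K_*/A$, this is eventually at most $n$.

**The source.** Let $\|\Psi_0\|\le K$, and let $\mu_0$ be the average of the centers. Call stage $h$ **good** if at most $kL_h$ of its moves are blocked. Every rule of $\Psi_0$ starts out **light**.

FOR $h=1$ TO $h=T$

1. Let $i$ be the smaller of $N$ and one plus the number of earlier good stages.
2. At each time of stage $h$:
   - Declare **heavy** every light rule that has already selected at least $L_h$ times since the start of the sequence. Assign distinct coordinates to the first $k$ rules that become heavy in this stage.
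   - Block the move if a light rule selects it or if more than $k$ rules are heavy.
   - Otherwise, let $v$ indicate which heavy rules select it, with zero in unassigned coordinates. Choose $\omega$ by Lemma 5.
   - Draw the outcome from $\mu_0+\omega(\nu_i-\mu_0)$.
3. **Retire** all heavy rules. They are ignored from now on.

After stage $T$, use $\mu_0$. All choices depend only on the past. Since $-1/(2N)\le\omega\le1$, the source lies in $ch(\mathbf M)^*$.

**Visibility.** Each rule is heavy in at most one stage. Hence at most $K/k$ stages have more than $k$ heavy rules.

For a given rule, let $a_h$ count its selections made while light in stage $h$. Suppose that $h^*$ is the last stage with $a_h>0$. Then $\sum_ha_h\le L_{h^*}$, and since $L_h$ decreases, $\sum_ha_h/L_h\le1$. Summing over the rules shows that at most $K/k$ stages contain more than $kL_h$ selections by light rules.

There are therefore at least $N$ good stages on every path. By Lemma 5(ii), each center $\nu_i$ has a rule $\psi\in\Psi_1$ with $d(\bar\nu_\psi,\nu_i)\le\varepsilon/4$. The lengths of the rules in $\Psi_1$ are distinct numbers of the form $2^lm$, $l\ge0$. By Lemma 2(a) with $\eta=\varepsilon/4$, visibility fails with probability at most
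$$2\xi\sum_{l\ge0}e^{-\varepsilon^22^lm/8}.$$

**Homogeneity.** A rule $\psi\in\Psi_0$ that never becomes heavy selects only outcomes drawn from $\mu_0$.

Suppose that $\psi$ becomes heavy in stage $h$, so that $\lambda_\psi\ge L_h$. All its earlier selections have $\omega=0$. If it receives no coordinate, the rest of the stage is blocked. Otherwise Lemma 5(i) bounds the sum of $\omega$ over its selections in that stage. Together with (1), this gives
$$\lambda_\psi\,d(\bar\nu_\psi,\mu_0)\le2^J\sqrt{3kL_h}+\theta L_h/8\le\theta\lambda_\psi/4$$
for large $m$. By Lemma 2(a) with $\eta=\theta/4$, homogeneity fails with probability at most
$$2\xi Ke^{-\theta^2m/8}\le2\xi e^{-\theta^2m/16}.$$

The error is eventually at most $\delta$, uniformly in $K$ and $\Psi_0$. Lemma 1 supplies a source in $\mathbf M^*$ with no larger error. ∎

## 4 Conclusions and Future Work

For large $m$ and $n/m$, a source can hide from exponentially many rules, up to the rate in Theorem 2(c). If the revealing family must be fixed in advance and have subexponential size, and the tolerances are small, the source can be sure of hiding from only $O(K_*)$ rules. The reason is that a few well-chosen rules can detect what a much larger family sees.

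We have not determined $U(K)$ between $K_*/A$ and $BK_*$, nor the exact exponent in Theorem 2(b) at fixed tolerances. Theorem 2 does not cover bounded $n/m$. The constant $a$ in Theorem 1 is very large, and an efficient version would be needed for applications.

## Appendix A: Proofs of Lemmas 1, 2 and 4

**Lemma 1.** Independently for each history $w$ shorter than $n$, choose a member of $\mathbf M$ from a finitely supported distribution with barycenter $F(w)$. The probability of $x^n$ under the resulting source is a product of $n$ independent factors. Its expectation is $P(x^n)$. ∎

**Lemma 2.** (a) Fix a letter $z$ and a sign. By Hoeffding's lemma, the product over selected times of
$$\exp\left(\pm4\eta\big(I_{\{z\}}(x_t)-F(x^{t-1})(z)\big)-2\eta^2\right)$$
is a supermartingale starting at 1. On the event in question, one of these $2\xi$ products is at least $e^{2\eta^2m}$. Apply Markov's inequality.

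(b) Fix $l$ and an empirical measure $q\in\mathbf G$ of $l$ outcomes. There are at most $(l+1)^\xi$ choices of $q$. Let $\mu$ minimize $D(q\|\cdot)$ on $\mathbf C$.

If the minimum is infinite, convexity implies that some letter in the support of $q$ is null for all of $\mathbf C$. Then $q$ is observed with probability zero.

Otherwise let $g=q/\mu$ on the support of $q$, and $g=0$ elsewhere. Differentiating at $\mu$ towards $\nu\in\mathbf C$ gives $\nu(g)\le1$. Thus the product of $g(x_t)$ over selected times has expectation at most 1. It equals $e^{lD(q\|\mu)}\ge e^{lr}$ when $\lambda_\psi=l$ and $\bar\mu_\psi=q$. Apply Markov's inequality and sum. ∎

**Lemma 4.** Assign to each time an independent measure drawn from $\pi$. Let $P$ be the product of these measures, and let the $i$th rule select the times assigned $\nu_i$. The average of $P$ over assignments is $\mu^{\otimes n}$, which gives the first term.

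By Chernoff's bound, a given center is assigned fewer than $m$ times with probability at most $e^{-m}$. Otherwise, by Lemma 2(a), its rule misses it by more than $\varepsilon/2$ with probability at most $2\xi e^{-\varepsilon^2m/2}$. The stated bound thus holds on average, and hence for some assignment. ∎

## Appendix B: Subset Sums and Proofs of Lemmas 3 and 5

**Lemma 6** **(a)** *For $k\ge2$ and $\beta\in\mathbb R^k$, the numbers $|\beta\cdot v|$, $v\in\{0,1\}^k$, meet $O(k\ln k)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$. The implied constant is absolute.*

**(b)** *Let $k=2^p\ge16$ and $R=k^{k/8}$. There is $\beta\in\mathbb R^k$ with $\|\beta\|_1\le4R$ such that every $y\in[1,R]$ satisfies $|\beta\cdot v-y|\le4k^{-1/4}y$ for some $v\in\{0,1\}^k$.*

*Proof.* (a) At least half of the intervals that are met have indices of the same parity. Choose one vector for each of these, say $v_1,\dots,v_l$ in increasing order of $|\beta\cdot v_i|$. Each value is more than twice the preceding one, so it exceeds the sum of all the preceding ones. The $2^l$ subset sums of the $v_i$ are therefore distinct elements of $\{0,\dots,l\}^k$. Hence $2^l\le(l+1)^k$, and $l=O(k\ln k)$.

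(b) Put $b=k^{1/4}\ge2$, so that $R=b^{k/2}$. Regard vectors in $\mathbb R^k$ as functions on $\{-1,1\}^p$. List $k/2$ distinct subsets $H_1,\dots,H_{k/2}$ of $\{1,\dots,p\}$, each of size at least $p/2$, in order of nondecreasing size. Let $\chi_i$ be the product of the coordinates in $H_i$, and set
$$\beta=\frac2k\sum_{i=1}^{k/2}b^i\chi_i.$$
Then $\|\beta\|_1\le2\sum_ib^i\le4R$.

Choose $i$ with $b^{i-1}\le y\le b^i$. Round $y/(2b^i)$ down to a multiple $\kappa$ of $2^{-|H_i|}$. Since $2^{-|H_i|}\le b^{-2}$, we have $\kappa\le1/2$ and $0\le y-2\kappa b^i\le2y/b$.

Let $v$ indicate a subset of $\{\chi_i=1\}$ that has density $\kappa$ in the cube and is determined by the coordinates in $H_i$. The mean of $v\chi_j$ equals $\kappa$ for $j=i$. It vanishes for $j>i$, because $H_j\not\subseteq H_i$. It is at most $\kappa$ in absolute value for $j<i$. Thus
$$|\beta\cdot v-2\kappa b^i|\le2\kappa\sum_{j<i}b^j\le4\kappa b^{i-1}\le2y/b.$$
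Adding the two errors proves the claim. ∎

**Proof of Lemma 3.** Put the rule that selects every time into $\Psi_f$. With each rule $\varphi$ constructed below, also include two companions. The rule $\varphi'$ selects the first $m$ times not selected by $\varphi$, and $\varphi''$ selects the times selected by either $\varphi$ or $\varphi'$.

Suppose that $\operatorname{diam}S_{\Psi_f,m}(x)\le\theta$. Then
$$\Big|\sum_t\varphi(x^{t-1})e_t(z)\Big|\le\theta(\lambda_\varphi+2m).\tag{2}$$
This is immediate if $\lambda_\varphi\ge m$. Otherwise, as $n\ge2m$, the companions have lengths $m$ and $\lambda_\varphi+m$, and (2) follows from $\varphi=\varphi''-\varphi'$.

Let $k$ be the largest power of two with $R=k^{k/8}\le\theta^{-1/2}$. Maximality gives $k\ln(2k)>2\ln(1/\theta)$, and so $\ln k\ge\frac12\ln\ln(1/\theta)$. For small $\theta$ we may take $\beta$ from Lemma 6(b).

Say that time $t$ is in **band** $j$ if $R^{-j}<f_t\le R^{1-j}$, where
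$$1\le j\le j_0=\left\lceil\frac{\ln(4n/(cm))}{\ln R}\right\rceil.$$
The times in no band have total weight at most $cm/4$. For $t$ in band $j$, let $v(t)$ be the vector that Lemma 6(b) assigns to $y=R^jf_t$. It depends only on the past. For $i\le k$, let $\varphi_{j,i}$ select the times in band $j$ with $v_i(t)=1$.

If band $j$ has $n_j$ times and total weight $\Sigma_j$, then $n_j\le R^j\Sigma_j$. By Lemma 6(b) and (2),
$$\Big|\sum_{t\text{ in band }j}f_te_t(z)\Big|\le4k^{-1/4}\Sigma_j+4R^{1-j}\theta(n_j+2m)\le(4k^{-1/4}+4R\theta)\Sigma_j+8\theta mR^{1-j}.$$
Summing gives
$$\Big|\sum_tf_te_t(z)\Big|\le(4k^{-1/4}+4\sqrt\theta)\sum_tf_t+(16\theta+c/4)m,$$
which proves the inequality for small $\theta$.

Finally, $R\le n/m$ and $k/\ln R=8/\ln k$. Hence
$$\|\Psi_f\|\le1+3kj_0\le1+\frac{24\,(\ln(4/c)+2\ln(n/m))}{\ln k}\le B_0K_*.\qquad∎$$

**Proof of Lemma 5.** Put $\tau=k4^J/J$. In each round, let $\beta$ be the value of $\sum\omega v$ at the start of that round. At an unblocked move of type $j$, play $\omega=1$ if $|\beta\cdot v|\le\tau2^{-j}$. Otherwise play $\omega=-\sigma\operatorname{sign}(\beta\cdot v)$, and call the move **corrective**.

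The increment $\Delta$ of the sum over a round satisfies
$$\|\Delta\|_2^2\le k4^J=J\tau,\qquad\beta\cdot\Delta\le J\tau-\sigma\sum_{\text{corrective}}|\beta\cdot v|.$$
Expanding $\|\beta+\Delta\|_2^2$ and summing over the rounds gives
$$\Big\|\sum\omega v\Big\|_2^2+2\sigma\sum_{\text{corrective}}|\beta\cdot v|\le3J\tau L.\tag{3}$$
This proves (i).

For (ii), give each move of type $j$ weight $2^{-j}$, so that each type has weight 1 in each round. Put $H=3/(\sigma\alpha)$. The moves with $\omega\ne1$ fall into three classes.

- Blocked moves have total weight at most $kL$.
- Corrective moves with $|\beta\cdot v|>H\tau2^{-j}$ have total weight at most $3JL/(2\sigma H)=\alpha JL/2$, by (3).
- The remaining moves have $|\beta\cdot v|\in(\tau2^{-j},H\tau2^{-j}]$. A dyadic interval meets this range for at most $\log_2H+2$ values of $j$. Since $\beta$ is fixed during a round, Lemma 6(a) bounds their total weight by $L(\log_2H+2)\,O(k\ln k)$.

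For large $A_0$, the three weights sum to at most $\alpha JL$. Some type therefore contributes at most $\alpha L$, which is (ii). ∎

## Appendix C: Unlikely Events and Proof of Theorem 1

**Lemma 7** *Let $\mathbf A\subseteq\mathbf P$ be nonempty, $\eta\in(0,1)$ and $s>0$. Suppose that $E\subseteq\mathbf X^n$ has $P(E)\le e^{-s}$ for all $P\in([\mathbf A]^{2\eta})^*$. To each history $w$ shorter than $n$ one can attach a number $u_w\in\{0\}\cup[s/(2n),1/\eta]$ and a function $g_w:\mathbf X\to[-4u_w/\eta,\,u_w]$ such that*

**(i)** *$q(g_w)\le-\eta u_w/2$ for all $q\in[\mathbf A]^\eta$;*

**(ii)** *$\sum_tg_{x^{t-1}}(x_t)\ge s/2$ for all $x\in E$.*

*Proof.* Set $V=I_E$ on $\mathbf X^n$, and define backwards
$$V(w)=\max_{\nu\in[\mathbf A]^{2\eta}}\sum_z\nu(z)V(wz).$$
The maximizers form a source, so $V(\emptyset)\le e^{-s}$. Each letter has mass at least $\eta$ under some member of $[\mathbf A]^{2\eta}$, so $V(w)\ge\eta V(wz)$. In particular, $V$ is positive along every $x\in E$.

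When $V(w)>0$, put $b_w(z)=V(wz)/V(w)-1$. Then $b_w\le1/\eta$, and $\nu(b_w)\le0$ on $[\mathbf A]^{2\eta}$. For $x\in E$,
$$\sum_tb_{x^{t-1}}(x_t)\ge\sum_t\ln\big(1+b_{x^{t-1}}(x_t)\big)\ge s.$$
If $V(w)=0$ or $\max b_w<s/(2n)$, put $u_w=0$ and $g_w=0$. Otherwise put $u_w=\max b_w$ and $g_w=\max\{b_w,-4u_w/\eta\}$. The discarded terms total at most $s/2$, which proves (ii).

For (i), drop the subscript $w$ and assume $u>0$. Let $Z=\{z:b(z)<-4u/\eta\}$. If $q(Z)\ge\eta/2$, then $q(g)\le-2u+u=-u$.

Otherwise form $q'$ by moving the mass of $Z$ to a letter $z^*$ with $b(z^*)=u$. Then $q(g)\le q'(g)=q'(b)$. Mix $q'$, with weight $1-\eta/2$, and the point mass at $z^*$, with weight $\eta/2$. The mixture is within $\eta$ of $q$, so it lies in $[\mathbf A]^{2\eta}$. Hence
$$(1-\eta/2)q'(b)+\eta u/2\le0,$$
and (i) follows. ∎

**Proof of Theorem 1(a).** First take $\mathbf A$ and $E$ as in Lemma 7. Give each history with $u_w>0$ a label $(u,g)$. Here $u$ is the integer power of two with $u/2<u_w\le u$, and $g$ is $g_w$ rounded up to multiples of $\eta u/4$. Then $g\le2u$, and $q(g)\le0$ on $[\mathbf A]^\eta$.

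There are at most $\log_2(8n/(\eta s))$ values of $u$, and they sum to less than $4/\eta$. For each of them there are at most $\Gamma=(5/\eta)^{2\xi}$ functions $g$. Let $\Phi_{\mathbf A}$ have one rule for each label, selecting the times whose history carries that label.

For $x\in E$, Lemma 7(ii) gives
$$\frac s2\le\sum_{(u,g)}\lambda_{u,g}\,\bar\mu_{u,g}(g)\le\sum_{(u,g):\ \bar\mu_{u,g}\notin[\mathbf A]^\eta}2u\lambda_{u,g},$$
where the sums run over the labels that occur along $x$. Therefore
$$x\in E\ \Longrightarrow\ \text{some }\varphi\in\Phi_{\mathbf A}\text{ has }\lambda_\varphi\ge\frac{\eta s}{16\Gamma}\text{ and }\bar\mu_\varphi\notin[\mathbf A]^\eta.\tag{4}$$

Now fix a finite $\eta$-net of $\mathbf P$, and let $\mathbf A$ range over the convex hulls of its nonempty subsets. Soundness, applied to $[\mathbf A]^{2\eta}$, shows that
$$E_{\mathbf A}=\{x:\tilde{\mathbf M}(x)\not\subseteq[\mathbf A]^{\rho+2\eta}\}$$
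satisfies the hypothesis of Lemma 7. Let $\Phi$ consist of all the families $\Phi_{\mathbf A}$ and the rule that selects every time. It has the stated size for a suitable $a\ge16\Gamma/\eta$.

Given $x$, the set $S=S_{\Phi,s/a}(x)$ is nonempty. Let $\mathbf A$ be the convex hull of the net points within $\eta$ of $S$. Then $S\subseteq[\mathbf A]^\eta$, so $x\notin E_{\mathbf A}$ by (4). Also $\mathbf A\subseteq[ch(S)]^\eta$. Hence $\tilde{\mathbf M}(x)\subseteq[ch(S)]^{\rho+3\eta}$.

For $P\in\mathbf M^*$, Lemma 2(a) gives $S\subseteq[ch(\mathbf M)]^\eta$ except with probability $2\xi\|\Phi\|e^{-2\eta^2s/a}$. This proves the last assertion. ∎

**Proof of Theorem 1(b).** Put $J=\lfloor\log_8(n/m)\rfloor$. Take consecutive blocks of lengths $L_j=8^{J-j}m$, $j=1,\dots,J$, and let $\tilde{\mathbf M}$ be the set of their empirical measures. It is $(1/8,s)$-sound by Lemma 2(a), since
$$\sum_j2\xi e^{-L_j/32}\le4\xi e^{-m/32}\le e^{-s}.$$

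Suppose that $\|\Phi\|<J/8$, and fix letters $z_1\ne z_2$. Within the blocks, write $z_1$ when an unretired rule of $\Phi$ selects, and $z_2$ otherwise. Retire a rule at the end of block $j$ if it has selected at least $L_j$ times in all. After the blocks, write $z_1$.

A rule retired after block $j$ selects at most $L_j/7$ copies of $z_2$, and a rule that never retires selects none. So every measure in $S_{\Phi,1}(x)$ gives $z_2$ mass at most $1/7$.

For each rule, consider the fractions of the blocks that it selects while unretired. Its last such block contributes at most 1. The earlier ones contribute less than 1 together, since it was not retired after them. Some block therefore has $z_1$-frequency at most $2\|\Phi\|/J<1/4$. The empirical measure of that block lies outside $[ch(S_{\Phi,1}(x))]^{1/2}$. ∎

## Appendix D: Proof of Theorem 2(b)

Write $C=\operatorname{Cap}(\mathbf M)$. Since $\mathbf M$ has two distinct elements, $0<C\le\ln\xi$. We may assume that $\gamma\le\min\{1,C\}$.

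**Lower bound.** There is $\eta\in(0,1)$ such that every $\mu\in\mathbf P$ has a $\nu\in\mathbf M$ with
$$D(q\|\mu')\ge C-\gamma/2\quad\text{whenever }d(q,\nu)\le\eta\text{ and }d(\mu',\mu)\le2\eta.\tag{5}$$
If not, take counterexamples $\mu_l\to\mu$ with $\eta_l\to0$, and choose $\nu\in\mathbf M$ with $D(\nu\|\mu)>C-\gamma/2$. The failure of (5) for this $\nu$ contradicts lower semicontinuity at $(\nu,\mu)$.

Let $\varepsilon\le\eta$ and $\|\Psi_1\|\le e^{(C-\gamma)m}$, and put
$$E=\{x:\mathbf M\subseteq[S_{\Psi_1,m}(x)]^\varepsilon\}.$$
By (5) and Lemma 2(b), for every $\mu$ and every $P\in([\{\mu\}]^{2\eta})^*$,
$$P(E)\le e^{(C-\gamma)m}\sum_{l\ge m}(l+1)^\xi e^{-l(C-\gamma/2)}\le e^{-\gamma m/4}$$
once $m$ is large.

For each $\mu$ in a fixed finite $\eta$-net of $\mathbf P$, apply Lemma 7 with $\mathbf A=\{\mu\}$ and $s=\gamma m/4$. Define
$$f^{\mu,z}(w)=\frac{\eta^2g_w(z)+4\eta u_w}5\in[0,\eta u_w]\subseteq[0,1].$$
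Apply Lemma 3 to each of these functions with $c=\eta^2\gamma/(40\xi)$, and let $\Psi_0$ be the union of the resulting families. This is permitted for small $\theta$ and $n\ge m/\theta$. We get $\|\Psi_0\|\le BK_*$ with $B=B(\mathbf M,\gamma)$.

Take $x\in E$ and a net point $\mu$ within $\eta$ of $\hat\mu$. Write $g_t$ and $u_t$ for the values at $x^{t-1}$. Since $\sum_ze_t(z)=0$, Lemma 7 gives
$$\begin{aligned}
\sum_z\sum_tf^{\mu,z}_te_t(z)&=\frac{\eta^2}5\sum_t\big(g_t(x_t)-\hat\mu(g_t)\big)\\
&\ge\frac{\eta^2\gamma m}{40}+\frac{\eta^3}{10}\sum_tu_t\\
&\ge c\sum_z\Big(m+\sum_tf^{\mu,z}_t\Big).
\end{aligned}$$
The conclusion of Lemma 3 thus fails for some $z$, and so $\operatorname{diam}S_{\Psi_0,m}(x)>\theta$.

The visibility and homogeneity events are therefore disjoint. As $\delta<1/2$, they cannot both have probability at least $1-\delta$. So $\Psi_1$ is not $K$-robust for any $K\ge BK_*$.

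**Upper bound.** We first find $\mu\in ch(\mathbf M)$ with
$$\sup_{\nu\in\mathbf M}D(\nu\|\mu)\le C+\gamma/4.$$
Take $\mu'\in\mathbf P$ for which this supremum is at most $C+\gamma/8$. Let $\mu''$ minimize $D(\cdot\|\mu')$ on $\overline{ch(\mathbf M)}$. The Pythagorean inequality [5, Theorem 11.6.1] states that
$$D(\nu\|\mu')\ge D(\nu\|\mu'')+D(\mu''\|\mu')$$
for all $\nu$ in that set. It now suffices to take $\mu\in ch(\mathbf M)$ so close to $\mu''$ that $\mu\ge e^{-\gamma/8}\mu''$ coordinatewise.

Put $\alpha=\theta/4$. Choose $\kappa>0$ with $(1+\kappa)(C+\gamma/4)<C+\gamma/2$, and let $\ell=\lceil(1+\kappa)m/\alpha\rceil$. Eventually there is room for $N$ disjoint segments of length $\ell$, one for each center.

Fix segment $i$. For a subset $Y$ of it, let $W_Y$ be the product measure on the segment that uses $\nu_i$ on $Y$ and $\mu$ elsewhere. Let $Y$ contain each time independently with probability $\alpha$. The average of $W_Y$ is then $W=\mu_i^{\otimes\ell}$, where $\mu_i=\alpha\nu_i+(1-\alpha)\mu$.

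If $x$ is drawn from $W_Y$, then $\ln(W_Y(x)/W(x))$ is a sum of $\ell$ i.i.d. bounded terms with mean
$$\alpha D(\nu_i\|\mu)-D(\mu_i\|\mu)\le\alpha(C+\gamma/4).$$
By the law of large numbers, with probability $1-o(1)$ as $m\to\infty$, we have $|Y|\ge m$ and
$$W_Y(x)\le e^{(C+\gamma/2)m}W(x).\tag{6}$$

Draw a list of $L=\lceil e^{(C+3\gamma/4)m}\rceil$ independent copies of $Y$. Split each $W_Y$ into the part where (6) holds and a remainder. The remainder has expected mass $o(1)$. At a given $x$, the first part has variance at most $e^{(C+\gamma/2)m}W(x)^2$. Hence
$$\mathrm E\Big\|\frac1L\sum_{Y\text{ in the list}}W_Y-W\Big\|_1\le o(1)+e^{-\gamma m/8}.$$
Fix a list for which both this distance and the fraction of sets with $|Y|<m$ are $o(1)$. Do so for every segment. Let $\Psi_1$ consist of the rules selecting the listed sets. Its size is at most $NL\le e^{(C+\gamma)m}$ for large $m$.

Now let $\|\Psi_0\|\le e^{\theta^2m/16}$. Choose one set from each list, uniformly and independently. Consider the source that uses $\nu_i$ on the $i$th chosen set and $\mu$ at all other times.

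The average of these sources is within $o(1)$, in total variation, of a product measure whose marginals are all within $\theta/4$ of $\mu$. By Lemma 2(a), the average probability that homogeneity fails is at most $o(1)+2\xi e^{-\theta^2m/16}$. The average probability that the $N$ chosen rules fail to make $\mathbf M$ visible is at most $o(1)+2\xi Ne^{-\varepsilon^2m/2}$.

These bounds do not depend on $\Psi_0$. Eventually some choice of sets has error at most $\delta$, and Lemma 1 finishes the proof. ∎

## Appendix E: Proof of Theorem 2(c)

**The case $\theta>\theta_{\mathbf M}(r)$.** Choose $\mu\in\overline{ch(\mathbf M)}$ such that $\{q:D(q\|\mu)\le r\}$ has diameter less than $\theta$. Enclose this set in a relatively open $\mathbf O\subseteq\mathbf P$ of diameter at most $\theta$. By compactness and lower semicontinuity, there is $r'>r$ such that $D(q\|\mu')\ge r'$ for all $q\notin\mathbf O$ and all $\mu'$ near $\mu$.

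One such $\mu'$ is the barycenter of a finitely supported distribution on $\mathbf M$ that charges every center. By Lemmas 4 and 2(b), for large $n/m$, each $\Psi_0$ of size at most $K$ admits a source and $N$ rules with error at most
$$e^{rm}\sum_{l\ge m}(l+1)^\xi e^{-lr'}+(2\xi+1)Ne^{-\varepsilon^2m/2}.$$
This tends to zero. The finite family of all rules that select a fixed subset of $\{1,\dots,n\}$ is therefore eventually $K$-robust.

**The case $\theta<\theta_{\mathbf M}(r)$.** Each $\mu\in\overline{ch(\mathbf M)}$ has a pair $q,q'$ with $d(q,q')>\theta$ and $D(q\|\mu),D(q'\|\mu)\le r$. Moving the pair slightly towards $\mu$ makes the last two inequalities strict. The same pair then serves in a neighborhood of $\mu$.

By compactness, there are $\eta>0$ and a finite list of pairs, each at distance more than $\theta$, with the following property. For every $\mu\in[ch(\mathbf M)]^\eta$, some listed pair has both divergences from $\mu$ at most $r-\eta$, and $\mu\ge\eta$ on both supports.

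Round each listed measure $q$ to a measure $q_m$ with denominator $m$, without enlarging its support, so that $q_m\to q$. For large $m$, the rounded pairs are still at distance more than $\theta$.

Let $p>1/\eta$ be a fixed integer, and let $n\ge pm$. Consider a word of length $pm$ with empirical measure $\mu\in[ch(\mathbf M)]^\eta$, and let $q$ belong to its pair. The number of words of length $m$ with empirical measure $q_m$ is at least $(m+1)^{-\xi}\prod_zq_m(z)^{-mq_m(z)}$ [5, Theorem 11.1.3]. In $m$ draws without replacement from the long word, each draw gives $z$ with conditional probability at least $\mu(z)-1/p$.

A uniformly random $m$-subset of the positions therefore has empirical measure $q_m$ with probability at least
$$(m+1)^{-\xi}e^{-mD(q_m\|\mu)}\Big(1-\frac1{p\eta}\Big)^m\ge e^{-(r-\eta/2)m}.$$
The last inequality holds uniformly over these words, if first $p$ and then $m$ are large.

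Draw $K$ such subsets independently. The probability that some word and some member of its pair are missed by all of them is at most
$$2\xi^{pm}\exp(-e^{\eta m/2}/2),$$
which is less than 1 for large $m$. So there is a family $\Psi_0$ of at most $K$ rules such that $\operatorname{diam}S_{\Psi_0,m}(x)>\theta$ whenever the empirical measure of $x^{pm}$ lies in $[ch(\mathbf M)]^\eta$.

By Lemma 2(a), this event has probability at least $1-2\xi e^{-2\eta^2pm}$ under every $P\in\mathbf M^*$. Eventually no such source is temporally homogeneous under $\Psi_0$. ∎
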